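\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{On binary delay-and-code schemes for acyclic multicast networks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a delay-and-code scheme, the source and the intermediate nodes of a network only delay binary sequences and add them modulo two. Prasad and Rajan proved that such a scheme achieves the multicast capacity of every single-source acyclic network, instantaneous or with unit delays, using $|\T|-1$ memory elements per incoming edge, where $\T$ is the set of sinks. In this work, we prove their theorem, with the same bound, from a single inequality and without induction. Each sink is given a routing, and the routings are chosen to maximize a sum of squares. The memory placed between two consecutive edges is then one less than the number of sinks routed through that pair; unused pairs are left unconnected. When the paths to each sink can be chosen node-disjoint, the same argument lowers their bound for uniform schemes from $\delta(|\T|-1)$ to $|\T|-1$, where $\delta$ is the largest out-degree.
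\end{abstract}

\section{Introduction}
\label{sec1}

Coding at intermediate nodes lets a source multicast at the smallest of the mincuts to its sinks \cite{ACLY}, and linear codes are enough for this \cite{LYC}. Any field with more elements than there are sinks will do \cite{Jag,Ho}, but the binary field may not. Barbero and Ytrehus \cite{BaY} proposed to keep the binary field and insert extra delays, and conjectured that suitable delays always exist. Prasad and Rajan \cite{PrR} called this a \textit{delay-and-code} scheme. They proved that, on a single-source acyclic network with sink set $\T$, it needs at most $|\T|-1$ memory elements per incoming edge \cite[Proposition 4]{PrR}. That coding theorem is the subject of this paper. Its proof involves two tasks.
\begin{itemize}
\item Serving one sink, which Menger's theorem does by routing.
\item Serving all the sinks with one code, without exceeding the memory bound.
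\end{itemize}

In \cite{PrR}, the second task is handled by adapting the Linear Information Flow (LIF) algorithm of \cite{Jag}. An outer induction runs over the edges and maintains a basis and a dual basis for each sink. An inner induction chooses the delays feeding one edge by excluding the bad values.

The shortest earlier argument known to us is the polynomial method of \cite{KoM,Ho}, or its algorithmic form, simultaneous matrix completion \cite{HKM}. Each sink has a nonzero determinant of degree at most one in each coding coefficient. By induction on the number of coefficients, counting roots at each step, these determinants can all be made nonzero with coefficients from any given set of $|\T|+1$ field elements. The set $\{0,1,z,\ldots,z^{|\T|-1}\}\subset\F_2(z)$ gives the theorem for instantaneous networks, and its multiple by $z$ gives it for unit delays. Related theorems, with circular shifts in place of delays, are proved in \cite{Tang,NaJ}.

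Here we keep the determinant, which is essentially that of the Edmonds matrix in \cite{Ho}, and remove the induction and the root counting. The code is given by a formula and is verified by expanding one square. Table \ref{tab1} compares the three arguments. This paper contains the following results, all for single-source acyclic multicast networks with zero or unit edge delays.

\begin{table*}
\centering
\caption{Three proofs of the delay-and-code theorem, each starting from Menger's theorem}
\label{tab1}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Ingredient} & \textbf{LIF method} \cite{PrR} & \textbf{Polynomial method} \cite{KoM,Ho,HKM} & \textbf{This paper}\\
\hline
Linear algebra & Dual bases, updated at each edge & One determinant per sink & One determinant per sink\\
\hline
Serving all sinks & Two nested inductions & Induction with root counting & One inequality\\
\hline
Choice of delays & One at a time, by exclusion & One at a time, by exclusion & All at once, by counting sinks\\
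\hline
\end{tabular}
\end{table*}

\begin{itemize}
\item We prove the theorem of Prasad and Rajan with its hypotheses and its memory bound unchanged (Proposition \ref{prop1}). The code can be found in polynomial time with no arithmetic over $\F_2(z)$ (Corollary \ref{cor1}).
\item For networks with node-disjoint paths to each sink, we obtain a uniform scheme with $|\T|-1$ memory elements per incoming edge (Proposition \ref{prop2}). This removes the out-degree factor from \cite[Proposition 5]{PrR}, and it implies the field size result of \cite[Corollary 5]{PrR} for these networks (Corollary \ref{cor2}). Node-disjointness cannot be dropped from Proposition \ref{prop2} (Example \ref{exm2}).
\end{itemize}

Several familiar ideas lie behind the proof. Showing that a determinant is nonzero by giving one term an extreme weight is the idea of the isolating lemma \cite{MVV}, where the weights are random. Our inequality is the classical observation that a farthest point of a set is an exposed point. Our sum of squares is, up to an affine change, Rosenthal's potential \cite{Ros} for a congestion game with linear payoffs. What we have not found in earlier work is the use of the routing loads themselves as the delays of a network code.

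Section \ref{sec2} fixes the model. Section \ref{sec3} gives the code and the main statement, and Section \ref{sec4} treats uniform schemes and field size. Section \ref{sec5} ends with some remarks. The proofs are in the appendices.

\section{Network codes with delays and memory}
\label{sec2}

We use the model of \cite{PrR}. The network $\G$ is a finite acyclic directed multigraph with edge set $\E$, a source $s$ with no incoming edges, and a nonempty set $\T$ of sinks with no outgoing edges. All other nodes are \textit{intermediate}. Each edge carries one bit per time unit and has delay $d$, where $d=0$ in the instantaneous network $\G_{inst}$ and $d=1$ in the unit-delay network $\G_{ud}$. Multiplication by $z$ delays a sequence by one time unit.

The source has $h$ binary sequences $x=(x_1,\ldots,x_h)$, and every sink demands all of them. They enter $s$ on a set $\E_s$ of $h$ imaginary \textit{input edges}, disjoint from $\E$. A \textit{turn} is a pair $c=(p,e)$ with $p\in\E_s\cup\E$, $e\in\E$ and $head(p)=tail(e)$. Let $J$ be the set of turns. A code assigns a coefficient $m_c\in\F_2(z)$ to each turn, and the sequences on the edges are determined from $x$ by
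\begin{equation}
\label{eq:code}
y_e=\sum_{p:\,(p,e)\in J} m_{p,e}\,y_p \qquad (e\in\E).
\end{equation}
The code is \textit{feasible} if the transfer matrix to each sink has rank $h$ over $\F_2(z)$. Equivalently, a sink receives only zeros only when $x=0$.

A \textit{delay-and-code scheme with memory $L$} is a code with
\[
m_c\in\{0,z^d,z^{d+1},\ldots,z^{d+L}\}\qquad (c\in J).
\]
The factor $z^d$ is the delay of the edge itself, so a node implements the scheme by tapping one shift register of length $L$ per incoming edge. The scheme is \textit{uniform} if, for every edge $p$ entering an intermediate node, all the nonzero coefficients $m_{p,e}$ are equal. The general scheme, without this restriction, is the non-uniform scheme of \cite{PrR}. As in \cite{PrR}, the decoders at the sinks are not subject to the memory bound.

\section{Existence of delay-and-code schemes}
\label{sec3}

Suppose that the mincut from $s$ to each sink $t$ is at least $h$. By Menger's theorem \cite{FoF}, this mincut equals the largest number of edge-disjoint paths from $s$ to $t$. Fix $h$ such paths and prefix each with its own input edge. Let $C_t$ be the set of their last edges, and put
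\[
U_t=(\E_s\cup\E)\setminus C_t,\qquad\text{so that } |U_t|=|\E|.
\]

A \textit{routing} for $t$ is a bijection $\sigma:U_t\to\E$ such that, for each $p$, either $\sigma(p)=p$ or $(p,\sigma(p))$ is a turn. The $h$ paths give a routing: send each of their edges, except the last ones, to its successor, and fix the edges off the paths. A routing is determined by the turns it uses, so we identify it with their indicator vector $r\in\{0,1\}^J$.

Given one routing $r_t$ for each sink, define
\begin{equation}
\label{eq:k}
w=\sum_{t\in\T}r_t,\qquad k=w+(d-1)\mathbf{1},
\end{equation}
where the sums are taken in $\mathbb{Z}^J$ and $\mathbf{1}$ is the all-one vector. The \textit{load} $w_c$ is the number of sinks routed through the turn $c$. Call the choice $(r_t)$ \textit{stable} if no change of a single routing increases the Euclidean norm $\|k\|$. Any choice that maximizes $\|k\|$ is stable, so a stable choice exists.

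\begin{proposition}
\label{prop1}
Let $\G$ be a single-source acyclic multicast network with mincut at least $h$ to every sink, and let $d\in\{0,1\}$. For any stable choice of routings, the code
\begin{equation}
\label{eq:rule}
m_c=\begin{cases} z^{k_c}=z^{d+w_c-1} & \text{if } w_c\geq 1,\\ 0 & \text{if } w_c=0\end{cases}
\end{equation}
is feasible. Since $w_c\leq|\T|$, both $\G_{inst}$ and $\G_{ud}$ have a feasible delay-and-code scheme with memory $|\T|-1$.
\end{proposition}
\textit{Proof:} Given in Appendix \ref{app:prop1}.

The last sentence of Proposition \ref{prop1} is \cite[Proposition 4]{PrR}. We illustrate the rule on a network that has no binary linear solution without memory.

\begin{example}
\label{exm1}
In the $\binom{4}{2}$ combination network, $h=2$, the source feeds four relays through edges $e_1,\ldots,e_4$, and each pair of relays feeds a sink. The sink of the pair $i<j$ has two routings, according to which of $e_i,e_j$ carries $x_1$. Let it route $x_1$ through $e_i$ and $x_2$ through $e_j$. The loads on the two turns into each of $e_1,\ldots,e_4$ are then
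\[
(3,0),\quad(2,1),\quad(1,2),\quad(0,3).
\]
Switching the routing of the pair $i<j$ changes $\|k\|^2$ by $4-4(j-i)\leq0$, so this choice is stable. For $d=0$, rule (\ref{eq:rule}) puts the sequences
\[
z^2x_1,\quad zx_1+x_2,\quad x_1+zx_2,\quad z^2x_2
\]
on the four edges. Any two of them determine $x$.
\end{example}

Since only a local maximum of $\|k\|$ is needed, the proof also gives an algorithm.

\begin{corollary}
\label{cor1}
Under the hypotheses of Proposition \ref{prop1}, a stable choice of routings, and hence the code (\ref{eq:rule}), can be found in deterministic polynomial time using only maximum flows and weighted bipartite matchings.
\end{corollary}
\textit{Proof:} Given in Appendix \ref{app:cor1}.

\section{Uniform schemes and the minimum field size problem}
\label{sec4}

In this section, \textit{node-disjoint} paths from $s$ to a sink $t$ are edge-disjoint paths that share no node other than $s$ and $t$.

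\subsection{Uniform delay-and-code schemes}

For networks with $h$ node-disjoint paths to each sink, \cite[Proposition 5]{PrR} gives a uniform scheme with memory $\delta(|\T|-1)$, where $\delta$ is the largest out-degree. If we attach one sequence to each intermediate node, instead of one to each edge, the argument for Proposition \ref{prop1} removes the factor $\delta$.

\begin{proposition}
\label{prop2}
Let $\G$ be a single-source acyclic multicast network with $h$ node-disjoint paths from $s$ to each sink. Then both $\G_{inst}$ and $\G_{ud}$ have a feasible uniform delay-and-code scheme with memory $|\T|-1$, in which each intermediate node sends the same sequence on all its outgoing edges.
\end{proposition}
\textit{Proof:} Given in Appendix \ref{app:prop2}.

It is suggested in \cite{PrR} that uniform schemes may fail when the paths are only edge-disjoint. The next example confirms this.

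\begin{example}
\label{exm2}
In Example \ref{exm1}, turn the source into an intermediate node $v$, and feed it from a new source through two parallel edges. Every sink still has mincut two. In a uniform scheme, $v$ forms one delayed copy of each of its inputs, say $u_1$ and $u_2$, and each of $e_1,\ldots,e_4$ carries $0$, $u_1$, $u_2$ or $u_1+u_2$. Either one of these edges carries zero or two carry the same sequence. Some sink therefore has rank at most one, however much memory is allowed.
\end{example}

\subsection{Edge delays in place of a larger field}

As observed in \cite{PrR}, the memory of a uniform scheme can be replaced by longer edges. Proposition \ref{prop2} thus gives the following result, which is \cite[Corollary 5]{PrR}.

\begin{corollary}
\label{cor2}
A network $\G$ as in Proposition \ref{prop2} has a subdivision $\tilde{\G}$ such that $\tilde{\G}_{inst}$ has scalar linear solutions over exactly the same fields as $\G_{inst}$, while $\tilde{\G}_{ud}$ has a feasible binary code with no memory at the intermediate nodes. As in \cite{PrR}, the source may use memory.
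\end{corollary}
\textit{Proof:} Given in Appendix \ref{app:cor2}.

\section{Concluding remarks}
\label{sec5}

Rule (\ref{eq:rule}) explains the bound $|\T|-1$ directly: the first sink routed through a turn costs no memory there, and each further sink costs one element. In exchange, the routings must be chosen jointly, whereas the LIF method accepts any given paths. We claim no advantage in running time over that method, and we do not claim that $|\T|-1$ is the best possible bound.

The proof of Proposition \ref{prop1} uses acyclicity only to know that (\ref{eq:code}) determines the edge sequences. When $d=1$, the matrix of that system is the identity modulo $z$, and so is invertible over $\F_2[[z]]$ on any graph. Proposition \ref{prop1} therefore also holds for unit-delay networks with directed cycles, after deleting any loops.

\begin{thebibliography}{99}
\bibitem{ACLY} R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, ``Network information flow,'' \textit{IEEE Trans. Inf. Theory}, vol. 46, no. 4, 2000.
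\bibitem{LYC} S.-Y. R. Li, R. W. Yeung and N. Cai, ``Linear network coding,'' \textit{IEEE Trans. Inf. Theory}, vol. 49, no. 2, 2003.
\bibitem{Jag} S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain and L. Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \textit{IEEE Trans. Inf. Theory}, vol. 51, no. 6, 2005.
\bibitem{Ho} T. Ho, M. M\'edard, R. Koetter, D. R. Karger, M. Effros, J. Shi and B. Leong, ``A random linear network coding approach to multicast,'' \textit{IEEE Trans. Inf. Theory}, vol. 52, no. 10, 2006.
\bibitem{BaY} \'A. I. Barbero and \O. Ytrehus, ``An efficient centralized binary multicast network coding algorithm for any cyclic network,'' arXiv:0705.0085, 2007.
\bibitem{PrR} K. Prasad and B. Sundar Rajan, ``On network coding for acyclic networks with delays,'' arXiv:1102.1782, 2011.
\bibitem{KoM} R. Koetter and M. M\'edard, ``An algebraic approach to network coding,'' \textit{IEEE/ACM Trans. Netw.}, vol. 11, no. 5, 2003.
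\bibitem{HKM} N. J. A. Harvey, D. R. Karger and K. Murota, ``Deterministic network coding by matrix completion,'' in \textit{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2005.
\bibitem{Tang} H. Tang, Q. T. Sun, Z. Li, X. Yang and K. Long, ``Circular-shift linear network coding,'' arXiv:1707.02163, 2017.
\bibitem{NaJ} L. P. Natarajan and S. K. Joy, ``Permute \& add network codes via group algebras,'' arXiv:2102.01519, 2021.
\bibitem{MVV} K. Mulmuley, U. V. Vazirani and V. V. Vazirani, ``Matching is as easy as matrix inversion,'' \textit{Combinatorica}, vol. 7, no. 1, 1987.
\bibitem{Ros} R. W. Rosenthal, ``A class of games possessing pure-strategy Nash equilibria,'' \textit{Int. J. Game Theory}, vol. 2, 1973.
\bibitem{FoF} L. R. Ford and D. R. Fulkerson, \textit{Flows in Networks}. Princeton University Press, 1962.
\bibitem{Mun} J. Munkres, ``Algorithms for the assignment and transportation problems,'' \textit{J. Soc. Indust. Appl. Math.}, vol. 5, no. 1, 1957.
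\end{thebibliography}

\appendices

\section{Proof of Proposition \ref{prop1}}
\label{app:prop1}
\begin{IEEEproof}
Fix a sink $t$ and suppose that $y_p=0$ for all $p\in C_t$. Then (\ref{eq:code}) is a square homogeneous system in the unknowns $(y_p)_{p\in U_t}$, which include $x_1,\ldots,x_h$. Its matrix $A_t$, indexed by $U_t\times\E$, has the entry $1$ at each position $(p,p)$, the entry $m_c$ at each turn $c$, and zeros elsewhere. To conclude that $x=0$, it suffices to show that $\det A_t\neq0$.

By the definition of the determinant, in characteristic two,
\[
\det A_t=\sum_{r}\ \prod_{c:\,r_c=1}m_c,
\]
where $r$ runs over the routings for $t$. By (\ref{eq:rule}), the term of $r$ is either $0$ or $z^{k\cdot r}$. The term of $r_t$ is $z^{k\cdot r_t}$, because its turns have positive load. For any $r\neq r_t$, stability gives
\[
\|k\|^2\ \geq\ \|k+r-r_t\|^2\ >\ \|k\|^2+2\,k\cdot(r-r_t),
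\]
so $k\cdot r<k\cdot r_t$. No other term can therefore cancel $z^{k\cdot r_t}$, and $\det A_t\neq0$.
\end{IEEEproof}

\section{Proof of Corollary \ref{cor1}}
\label{app:cor1}
\begin{IEEEproof}
Find the sets $C_t$ and initial routings by one maximum flow computation per sink. Fix $t$ and put $u=k-r_t$. Since a routing $r$ has entries $0$ and $1$,
\[
\|u+r\|^2=\|u\|^2+\sum_{c\in J}(2u_c+1)\,r_c .
\]
The best replacement for $r_t$ is thus a maximum-weight perfect matching between $U_t$ and $\E$, where a turn $c$ has weight $2u_c+1$, a pair $(p,p)$ has weight $0$, and no other pairs are allowed. Such a matching can be found in polynomial time \cite{Mun}.

Replace one routing at a time, for as long as some replacement strictly increases $\|k\|^2$. The entries of $k$ lie between $-1$ and $|\T|$, so $\|k\|^2$ is an integer between $0$ and $|J||\T|^2$. The process reaches a stable choice after at most $|J||\T|^2$ replacements, each found with at most $|\T|$ matching computations.
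\end{IEEEproof}

\section{Proof of Proposition \ref{prop2}}
\label{app:prop2}
\begin{IEEEproof}
The construction of Section \ref{sec3} and the proof in Appendix \ref{app:prop1} do not need the indices in (\ref{eq:code}) to be edges. They apply to any finite set $\E$ and any acyclic relation $J\subseteq(\E_s\cup\E)\times\E$, provided that each $C_t\subseteq\E$ consists of the last elements of $h$ disjoint chains. Here a chain is a sequence that starts in $\E_s$ and whose consecutive pairs lie in $J$.

In place of $\E$, take the set $\E'$ consisting of the edges leaving $s$ and the intermediate nodes. In place of $J$, take the acyclic relation $J'$ consisting of the pairs
\begin{itemize}
\item $(p,e)$, where $p\in\E_s$ and $e$ leaves $s$;
\item $(e,v)$, where $e$ goes from $s$ to the intermediate node $v$;
\item $(u,v)$, where $u$ and $v$ are intermediate nodes and some edge goes from $u$ to $v$.
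\end{itemize}
A path from $s$ to $t$ gives a chain: its input edge, its first edge, and then its intermediate nodes in order. The $h$ node-disjoint paths to $t$ give disjoint chains. Let $C'_t$ be the set of their last elements. We obtain coefficients on $J'$, all in $\{0,z^d,\ldots,z^{d+|\T|-1}\}$, for which the sequences indexed by $C'_t$ determine $x$, for every $t$.

To realize these equations on $\G$, let each intermediate node $v$ send $y_v$ on all its outgoing edges. For $(u,v)\in J'$, node $v$ reads $y_u$ from one edge from $u$ to $v$ and ignores any parallel edges. All edges leaving $v$ use the same coefficients, so the scheme is uniform, with memory $|\T|-1$. Sink $t$ receives the sequences indexed by $C'_t$ on the last edges of its paths, so the scheme is feasible.
\end{IEEEproof}

\section{Proof of Corollary \ref{cor2}}
\label{app:cor2}
\begin{IEEEproof}
We use the subdivision argument of \cite{PrR}. Take the scheme of Proposition \ref{prop2} with $d=1$. If an intermediate node $v$ uses an incoming edge $p$ with coefficient $z^{a}$, replace $p$ by a path of $a$ edges. Let the $a-1$ new nodes forward their input, and let $v$ use the coefficient $z$ on the last edge. The total factor is again $z^a$, so the transfer matrices are unchanged, and no intermediate node uses memory.

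Over any field, a scalar linear solution for $\G_{inst}$ extends to $\tilde{\G}_{inst}$ by forwarding. Conversely, a solution for $\tilde{\G}_{inst}$ gives one for $\G_{inst}$: multiply the scalars along each subdivided edge into the coefficients at its head. The two instantaneous networks are therefore solvable over the same fields.
\end{IEEEproof}

\end{document}
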